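# The Sharp Order of Semismoothness of the Projection onto Homogeneous Cones and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much semismoothness the projection onto a homogeneous cone can lose when strict complementarity fails. Let $K$ be a homogeneous cone of rank $r$, and let $\bar z=\bar x-\bar y$ be the Moreau decomposition of a point. Put $m=r-\operatorname{rk}\bar x-\operatorname{rk}\bar y$. We prove that the projection onto $K$ is semismooth at $\bar z$ of order $1$ if $m=0$, of order $1/4$ if $m=1$, and of order $1/(2m+1)$ if $m\ge2$. For each $m$, this order is best possible over the class of homogeneous cones. It follows that the worst order in rank $r\ge 6$ lies between $1/(2r)$ and $1/(r-4)$. As an application, we obtain sharp local one-step estimates for the semismooth Newton method for nonlinear homogeneous cone programs, assuming a locally Lipschitz Hessian and a nonsingular B-subdifferential, but not strict complementarity.

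**Keywords:** Projection, Homogeneous cones, Order of semismoothness, Strict complementarity, Semismooth Newton method.

**MSC2020 Subject Classification:** Primary: 49J52, 90C30; Secondary: 65K05, 90C33.

## 1 Introduction

The subject of this paper is the accuracy with which the projection onto a homogeneous cone is approximated by its generalized Jacobians. We begin with the terminology. For a locally Lipschitz map $F$ between Euclidean spaces, let $D_F$ be its set of differentiability points. The *B-subdifferential* $\partial_BF(z)$ consists of the limits of Jacobians along sequences in $D_F$ tending to $z$, and its convex hull is the *Clarke generalized Jacobian* $\partial F(z)$. For $p\in(0,1]$, the map $F$ is *$p$-order semismooth* at $\bar z$ if it is directionally differentiable there and
$$\sup_{V\in\partial F(z)}\|F(z)-F(\bar z)-V(z-\bar z)\|=O(\|z-\bar z\|^{1+p})\qquad (z\to\bar z).$$
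The case $p=1$ is called *strong semismoothness*. The exponent governs the local speed of Newton's method [12, 13].

A closed pointed convex cone with nonempty interior is *homogeneous* if its linear automorphisms act transitively on its interior [16]. The self-dual ones are the symmetric cones. Other examples include the cones of positive semidefinite matrices with a homogeneous chordal sparsity pattern, and their duals; see Tunçel and Vandenberghe [15].

For symmetric cones, Sun and Sun [14] proved that the projection $\Pi_K$ is strongly semismooth. Kong, Tunçel and Xiu [9] computed its Clarke generalized Jacobian in terms of rank-one matrices and gave a Newton method that converges quadratically without strict complementarity. Both works rely on the spectral decomposition. For homogeneous cones, there is a description of $\Pi_K$ by triangular factors [10], but no comparable spectral formula is known. The theorem of Bolte, Daniilidis and Lewis [1] on semialgebraic maps gives some positive order at each point, without specifying it.

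Every homogeneous cone is isomorphic to a slice of a positive semidefinite cone [3, 8]. For general slices the order can be exponentially small: Chen, Ma and Sun [2] constructed slices of $\mathbb S_+^{4n-2}$ with order at most $1/(2^n-1)$. They asked whether homogeneous cones always have strongly semismooth projections, and how the order for slices can be bounded from below in terms of the matrix size.

These questions bear directly on the *nonlinear homogeneous cone program* (NHCP)
$$\min\ f(x)\quad\text{s.t.}\quad \mathcal Ax=q,\ \ x\in K, \tag{1.1}$$
where $f$ is twice continuously differentiable, $\mathcal A$ is linear, and $K$ is homogeneous of rank $r$.

We find the sharp order for homogeneous cones in terms of one integer. Given $\bar z$, let $\bar x=\Pi_K(\bar z)$ and $\bar y=\bar x-\bar z\in K^*$. The smallest faces of $K$ and $K^*$ containing $\bar x$ and $\bar y$ are again homogeneous cones. We denote their ranks by $\operatorname{rk}\bar x$ and $\operatorname{rk}\bar y$, and call
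$$m:=r-\operatorname{rk}\bar x-\operatorname{rk}\bar y$$
the *defect* of $\bar z$. Strict complementarity means $m=0$. In a Euclidean Jordan algebra, $m$ is the number of zero eigenvalues of $\bar z$. Our main result is that, for any inner product, $\Pi_K$ is $p_m$-order semismooth at $\bar z$, where
$$p_0=1,\qquad p_1=\frac14,\qquad p_m=\frac1{2m+1}\quad(m\ge2), \tag{1.2}$$
and that for every $m\geq 1$ there are a homogeneous cone and a point of defect $m$ at which no larger order holds. Thus strong semismoothness can fail, but only where strict complementarity does. The order is always at least $1/(2r)$, whatever the dimension, so the exponential loss in [2] does not occur for homogeneous cones.

The proof uses Ishi's matrix realization [8] and the barrier smoothing of Chua and Li [4]. Its main new ingredient is Lemma 2.6, which replaces a spectral cutoff by a row-by-row construction that preserves the triangular structure.

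Section 2 contains the preliminaries and this lemma. We prove the order estimate in Section 3 and its sharpness in Section 4. Section 5 treats Newton's method for NHCP.

## 2 Preliminaries

### 2.1 Homogeneous cones

Throughout, $K$ is a homogeneous cone of rank $r$ in a Euclidean space $\mathcal E$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{sym}A:=(A+A^T)/2$.

Let $E_1,\dots,E_r$ be nonzero orthogonal projections on $\mathbb R^N$ with sum $I$. For index sets $J,J'$, put $E_J:=\sum_{k\in J}E_k$ and $A_{JJ'}:=E_JAE_{J'}$. Blocks are always regarded as $N\times N$ matrices. A linear space $\mathcal T$ of matrices containing $E_1,\dots,E_r$ will be called a *triangular algebra* if, for all $T,U\in\mathcal T$:

(T1) $T_{kl}=0$ for $k<l$, and $T_{kk}\in\mathbb RE_k$;

(T2) $TU\in\mathcal T$;

(T3) $TT^T\in\mathcal L$, where $\mathcal L:=\{A+A^T:A\in\mathcal T\}$.

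These conditions restate the block conditions (V1)–(V3) of [6, 8]. Let $\mathcal T_+$ be the group of elements of $\mathcal T$ with positive diagonal.

**Theorem 2.1** (Ishi [8]; see also Section 3 of [6]) *The cone $\mathcal L\cap\mathbb S^N_+$ is homogeneous of rank $r$, with interior $\{TT^T:T\in\mathcal T_+\}$ in $\mathcal L$. Every homogeneous cone is linearly isomorphic to a cone of this form.*

A *realization* of $K$ is a linear bijection $\iota:\mathcal E\to\mathcal L$ with $\iota(K)=\mathcal L\cap\mathbb S_+^N$. It need not be an isometry. Define $\iota^\circ:\mathcal E\to\mathcal L$ by
$$\langle x,y\rangle=\operatorname{tr}\big(\iota(x)\iota^\circ(y)\big).$$

Polarizing (T3) gives $\operatorname{sym}(TU^T)\in\mathcal L$ for $T,U\in\mathcal T$. In particular, the *row spaces* $\mathcal R_k:=E_k\mathcal T$ satisfy
$$\operatorname{sym}(vw^T)\in\mathbb RE_k,\qquad vv^T=\|v\|^2E_k\qquad(v,w\in\mathcal R_k). \tag{2.1}$$
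Let $\mathcal M_l$ be the algebra generated by $I$, the elements of $\mathcal R_1,\dots,\mathcal R_l$, and their transposes. It contains the inverse of each of its invertible elements.

**Lemma 2.2** *If $l<k$, then $\mathcal R_k\mathcal M_l\subseteq\mathcal R_k$.*

**Proof.** Let $v\in\mathcal R_k$ and $U\in\mathcal R_j$ with $j\le l$. Then $vU\in\mathcal R_k$ by (T2). Also, $vU^T$ is the $(k,j)$ block of $vU^T+Uv^T\in\mathcal L$, so it belongs to $\mathcal R_k$. □

### 2.2 The dual cone and a partition of the index set

We need an explicit form of Vinberg's duality [16]. Give $\mathcal T$ the trace inner product, and let $\ell_U$ be left multiplication by $U\in\mathcal T$. For $Y\in\mathcal L$, define a self-adjoint operator $\mathcal Q(Y)$ on $\mathcal T$ by $\langle\mathcal Q(Y)T,T\rangle=\operatorname{tr}(YTT^T)$.

**Lemma 2.3** *The space $\mathcal T':=\{\ell_U^*:U\in\mathcal T\}$ is a triangular algebra for the projections $E_k':=\ell_{E_k}$ taken in reverse order, and $\iota':=\mathcal Q\circ\iota^\circ$ is a realization of $K^*$. For $D\in\operatorname{span}\{E_1,\dots,E_r\}$,*
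$$\mathcal Q(D)=\ell_D,\qquad \mathcal Q(\operatorname{sym}(DY))=\operatorname{sym}(\ell_D\mathcal Q(Y)). \tag{2.2}$$

**Proof.** Conditions (T1), (T2) and the identities (2.2) follow from the definitions. Since $\mathcal Q(U+U^T)=\ell_U+\ell_U^*$, the map $\mathcal Q$ is a bijection from $\mathcal L$ onto the corresponding space $\mathcal L'$.

If $Y$ is the orthogonal projection of $U^TU$ onto $\mathcal L$, then $\|UT\|_F^2=\operatorname{tr}(YTT^T)$ by (T3). Hence $\ell_U^*\ell_U=\mathcal Q(Y)$, which is (T3) for $\mathcal T'$. Finally, $\iota'(y)\succeq0$ means that $\operatorname{tr}(\iota^\circ(y)TT^T)\ge0$ for all $T\in\mathcal T$, that is, $y\in K^*$. □

Fix $\bar z=\bar x-\bar y$ as in Section 1. We say that a realization is *adapted* to $(\bar x,\bar y)$ if there is a partition $\{1,\dots,r\}=\alpha\cup\beta\cup\gamma$ such that
$$\iota(\bar x)=E_\alpha,\qquad \iota^\circ(\bar y)=\sum_{k\in\gamma}\sigma_kE_k\quad\text{with all }\sigma_k>0. \tag{2.3}$$
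The following is a two-sided form of the generalized Cholesky decomposition; compare [5, 7].

**Proposition 2.4** *There is a realization $\iota$ adapted to $(\bar x,\bar y)$ such that $\iota'$ is adapted to $(\bar y,\bar x)$, with $\alpha$ and $\gamma$ interchanged. Moreover, $|\beta|=m$.*

**Proof.** Apply block elimination to $X\in\mathcal L\cap\mathbb S_+^N$, for $k=1,\dots,r$ in turn. If $X_{kk}=0$, then row and column $k$ already vanish. If $X_{kk}=cE_k$ with $c>0$, replace $X$ by $G^{-1}XG^{-T}$, where $G=I-E_k+c^{-1/2}XE_k\in\mathcal T_+$. This writes the original matrix as $TE_JT^T$ with $T\in\mathcal T_+$. If its $k$th row vanishes, then $k\notin J$, and $T$ agrees with $I$ in row and column $k$.

We may therefore choose $\iota$ with $\iota(\bar x)=E_\alpha$. Since $\langle\bar x,\bar y\rangle=0$, the positive semidefinite operator $\iota'(\bar y)$ has zero diagonal blocks, and hence zero rows, in $\alpha$. Elimination in $\mathcal T'$ gives $\iota'(\bar y)=\ell_U^*E'_\gamma\ell_U$, with $\gamma\cap\alpha=\emptyset$, $U\in\mathcal T_+$ and $UE_\alpha U^T=E_\alpha$. Replacing $\iota$ by $U\iota(\cdot)U^T$, we obtain $\iota(\bar x)=E_\alpha$ and $\iota^\circ(\bar y)=E_\gamma$. Then
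$$\iota'(\bar y)=E'_\gamma,\qquad(\iota')^\circ(\bar x)=\sum_{k\in\alpha}\frac{\operatorname{tr}E_k}{\dim\mathcal R_k}E'_k .$$
The smallest face containing $\bar x$ is realized by $E_\alpha\mathcal TE_\alpha$, so $\operatorname{rk}\bar x=|\alpha|$. Likewise, $\operatorname{rk}\bar y=|\gamma|$. □

### 2.3 A criterion for the order of semismoothness

Write $x(z):=\Pi_K(z)$ and $y(z):=x(z)-z=\Pi_{K^*}(-z)$. By Moreau's decomposition, these are exactly the *complementary pairs*, that is, the pairs in $K\times K^*$ with zero inner product. Define
$$\varphi(z):=\langle x(z),\bar y\rangle-\langle\bar x,y(z)\rangle,$$
and let $L(\delta)$ be the Lipschitz constant of $\varphi$ on the open ball of radius $\delta$ about $\bar z$.

**Lemma 2.5** *The map $\Pi_K$ is $p$-order semismooth at $\bar z$ if and only if $L(\delta)=O(\delta^{1+p})$ as $\delta\downarrow0$.*

**Proof.** The map $\Pi_K$ is Lipschitz and semialgebraic, hence directionally differentiable. Let $V$ be its Jacobian at $z\in D_{\Pi_K}$. Then $V$ is self-adjoint (Proposition 1 of [11]), and $Vz=\Pi_K(z)$ by positive homogeneity. Consequently,
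$$\nabla\varphi(z)=V\bar y+(I-V)\bar x=-\big[\Pi_K(z)-\Pi_K(\bar z)-V(z-\bar z)\big]. \tag{2.4}$$
The number $L(\delta)$ is the supremum of $\|\nabla\varphi\|$ over such points in the ball. A bound for the bracket passes to limits and convex combinations of Jacobians. □

### 2.4 A splitting lemma

The next lemma approximately separates the large and small singular directions of a matrix, using only operations that preserve the row spaces. The notation $a\lesssim b$ means $a\le Cb$. In this subsection, $C$ depends only on $m$ and on the constant in the hypothesis.

**Lemma 2.6** *Let $m\geq1$, $j_1<\dots<j_m$, and $t_i\in\mathcal R_{j_i}$. Put $B_0=0$ and $B_i=t_1+\dots+t_i$. Let $0<g\le1$ and $\delta=g^{2m+1}$, and suppose that $\|B_m\|\lesssim\delta^{1/2}$. Then there are $\Theta_i\in\mathcal M_{j_i}$ such that, with $\Sigma_i:=\Theta_1+\dots+\Theta_i$, the following hold for all $i$ and all $w\in\mathbb R^N$:*

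(a) $t_i\Theta_i\in\mathcal R_{j_i}$;

(b) $\|\Theta_i\|\lesssim1$ *and* $\|\Theta_iw\|+\|\Theta_i^Tw\|\lesssim(g/\delta)\|B_iw\|$;

(c) $\|B_{i-1}\Theta_iw\|\lesssim g\|B_iw\|$;

(d) $\|B_m\operatorname{sym}(I-\Sigma_m)B_m^T\|\lesssim g\delta$.

**Proof.** Put $\rho_i:=\delta g^{-i}$, so that $\rho_m^2=g\delta$. If $\|t_i\|\le\rho_i$ for every $i$, take all $\Theta_i=0$. Otherwise, let $s$ be the first index with $\|t_s\|>\rho_s$, and take $\Theta_i=0$ for $i<s$.

Call a matrix *$i$-controlled* if it satisfies the estimates in (b). Sums, products and transposes of $i$-controlled matrices are $i$-controlled. Since $\|B_{i-1}w\|\le\|B_iw\|$, every $(i-1)$-controlled matrix is $i$-controlled.

For $i\ge s$, we construct $\Theta_i$ together with an auxiliary matrix $\Phi_i\in\mathcal M_{j_i}$ such that
$$I-\Phi_i\text{ is $i$-controlled},\qquad\|B_i\Phi_i\|\lesssim\rho_{i-1},\qquad\|\operatorname{sym}(I-\Sigma_i-\Phi_i)\|\lesssim g. \tag{2.5}$$
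For $i=m$, this gives (d), because $\rho_{m-1}=g^{3/2}\delta^{1/2}$.

For $i=s$, let $\Theta_s=t_s^Tt_s/\|t_s\|^2$ and $\Phi_s=I-\Theta_s$. By (2.1), $\Theta_s$ is an orthogonal projection, $t_s\Theta_s=t_s$, and $\|\Theta_sw\|\le\|B_sw\|/\rho_s$. Since $\|B_{s-1}\|\lesssim\rho_{s-1}$, properties (a)–(c) and (2.5) follow.

Now let $i>s$, and abbreviate
$$B=B_{i-1},\quad t=t_i,\quad B_+=B+t,\quad E=E_{j_i},\quad\Phi=\Phi_{i-1},\quad\rho=\rho_{i-1}.$$
Thus $\rho\ge\delta/g$ and $\|B\Phi\|\lesssim g\rho$. Introduce the positive definite contractions
$$R=\rho^2(\rho^2I+B^TB)^{-1},\quad R_+=\rho^2(\rho^2I+B_+^TB_+)^{-1},\quad Q=\rho^2(\rho^2I+B_+B_+^T)^{-1}.$$
Singular value decompositions give
$$\|(I-R)w\|\le\frac{\|Bw\|}{\rho},\qquad\|(I-R_+)w\|\le\frac{\|B_+w\|}\rho,\qquad\|B_+R_+\|\le\rho. \tag{2.6}$$
In particular, $I-R$ and $I-R_+$ are $i$-controlled.

By Lemma 2.2, $tR\in\mathcal R_{j_i}$. Hence $tRt^T=cE$ for some $c\ge0$, and $\|Rt^T\|\le\sqrt c$. Since $B_+^TB_+=B^TB+t^Tt$, the matrix $a:=Rt^T/(\rho^2+c)$ satisfies $(\rho^2I+B_+^TB_+)a=t^T=B_+^TE$. It follows that
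$$R_+=R-Rt^Ta^T,\qquad a=\rho^{-2}B_+^TQE,\qquad B_+a=(I-Q)E.$$
Multiplying the last identity by $E$ gives $EQE=\rho^2E/(\rho^2+c)$. As $Q^2\preceq Q$, we obtain
$$\|QE\|\le\frac{\rho}{\sqrt{\rho^2+c}},\qquad\sqrt c\,\|a\|\le1,\qquad\sqrt c\,\|a^Tw\|\le\frac{\|B_+w\|}{\rho}. \tag{2.7}$$

Set $\widetilde\Phi=R\Phi$. Since $BR=\rho^2(\rho^2I+BB^T)^{-1}B$, we have
$$\|B\widetilde\Phi\|\le\|B\Phi\|\lesssim g\rho,\qquad\|\Phi-\widetilde\Phi\|\le\|B\Phi\|/\rho\lesssim g. \tag{2.8}$$
The rows $v:=t\widetilde\Phi$ and $v_1:=v(I-\Phi^T)$ belong to $\mathcal R_{j_i}$ and have norms $\lesssim\sqrt c$. By (2.1),
$$vRt^T=\lambda E+\Omega,$$
where $\lambda\in\mathbb R$ and $\Omega=E\Omega E$ is skew-symmetric. Since $vRt^T=vv^T+v_1Rt^T$, we have $\|\Omega\|\le\|v_1\|\sqrt c\lesssim c$.

The term $\Omega$ could take us out of the row space, so we cancel it. Let $\Gamma:=(I-\Phi^T)v_1^T\Omega/\|v_1\|^2$, with $\Gamma:=0$ if $v_1=0$. Then
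$$v\Gamma=\Omega,\qquad\|\Gamma\|\lesssim\sqrt c,\qquad\|\Gamma^Tw\|\le\sqrt c\,\|(I-\Phi)w\|.$$
Together with (2.7), these estimates show that $\Gamma a^T$ and $a\Omega a^T$ are $i$-controlled. Define
$$\Theta_i:=\widetilde\Phi\,(I-R_+-\Gamma a^T),\qquad\Phi_i:=R_+\widetilde\Phi^T+(\widetilde\Phi\Gamma-a\Omega)a^T.$$
Both matrices belong to $\mathcal M_{j_i}$, and $\Theta_i$ and $I-\Phi_i$ are $i$-controlled. This proves (b). Property (a) follows from
$$t\Theta_i=v-vR+(\lambda E+\Omega)a^T-\Omega a^T=v-vR+\frac{\lambda\, tR}{\rho^2+c}\in\mathcal R_{j_i}.$$
By (2.6) and (2.7), $\|(I-R_+-\Gamma a^T)w\|\lesssim\|B_+w\|/\rho$, so (2.8) gives (c).

It remains to check the two estimates in (2.5). We have
$$B_+\Phi_i=B_+R_+\widetilde\Phi^T+B\widetilde\Phi\Gamma a^T+QE\Omega a^T,$$
and each term has norm $\lesssim\rho$ by (2.6)–(2.8). Finally, $a\Omega a^T$ is skew-symmetric, so $\operatorname{sym}\Phi_i=\operatorname{sym}(\widetilde\Phi-\Theta_i)$. The last estimate in (2.5) now follows from (2.8) and the induction hypothesis. □

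## 3 The Order of Semismoothness of $\Pi_K$

We first estimate the Jacobians of a smooth approximation of $\Pi_K$. Fix any realization satisfying (2.3), and write $\bar Y=\iota^\circ(\bar y)$. Following [4], define for $\mu>0$
$$x_\mu(z):=\operatorname*{argmin}_{x\in\operatorname{int}K}\Big\{\tfrac12\|x-z\|^2-\mu\log\det\iota(x)\Big\},\qquad y_\mu(z):=x_\mu(z)-z.$$
The map $x_\mu$ is smooth, and its Jacobian $V_\mu$ is self-adjoint with $0\preceq V_\mu\preceq I$. The optimality condition gives $y_\mu\in K^*$ and $\langle x_\mu,y_\mu\rangle=N\mu$. Hence
$$\|x_\mu(z)-x(z)\|^2=\langle x_\mu(z)-x(z),\,y_\mu(z)-y(z)\rangle\le N\mu. \tag{3.1}$$

In the next two lemmas, we assume
$$0<\delta\le1,\qquad\|z-\bar z\|<\delta,\qquad0<\mu\le\delta^4,\qquad h\in\mathcal E,\ \|h\|=1.$$
All implicit constants are independent of $\delta,z,\mu,h$. Put $\xi=V_\mu(z)h$ and $\eta=\xi-h$, and let
$$X=\iota(x_\mu(z)),\quad Y=\iota^\circ(y_\mu(z)),\quad\dot X=\iota(\xi),\quad\dot Y=\iota^\circ(\eta).$$
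By (3.1), $\|X-E_\alpha\|+\|Y-\bar Y\|\lesssim\delta$. Factor $X=TT^T$ with $T\in\mathcal T_+$, and set $S:=\sqrt\mu\,T^{-1}$ and $T_J:=E_JT$. The optimality condition and its derivative read
$$\operatorname{tr}(YA)=\operatorname{tr}(S^TSA),\qquad\operatorname{tr}(\dot YA)=-\mu\operatorname{tr}(X^{-1}\dot XX^{-1}A)\qquad(A\in\mathcal L). \tag{3.2}$$
With $\Lambda:=\sqrt\mu\,T^{-1}\dot XT^{-T}$, this gives $1=\|\xi\|^2+\|\eta\|^2+2\|\Lambda\|_F^2$. Taking $A=\operatorname{sym}(FT^T)$ with $F\in\mathcal T$ gives $\operatorname{tr}(\dot YFT^T)=-\operatorname{tr}(\Lambda SF)$. Therefore,
$$\|\dot Y\|\lesssim1,\qquad|\operatorname{tr}(\dot YFT^T)|\lesssim\|SF\|\qquad(F\in\mathcal T). \tag{3.3}$$

**Remark** For $K=\mathbb S^N_+$ with the trace inner product, $V_\mu$ multiplies entries in an eigenbasis of $X$ by numbers $\theta_{ij}$ with $1/\theta_{ij}-1=\mu/(\lambda_i(X)\lambda_j(X))$. This is the rank-one structure that appears in Theorem 3.1 of [9]. Estimate (3.3) exploits the same factorization without an eigenbasis.

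**Lemma 3.1** *The following estimates hold.*

(i) $\|T_\alpha\|,\|SE_\gamma\|\lesssim1$; $\ \|T_\beta\|,\|SE_\beta\|\lesssim\delta^{1/2}$; $\ \|T_\gamma\|,\|SE_\alpha\|\lesssim\delta$.

(ii) $\|ST_\beta\|\lesssim\delta^{5/4}$.

(iii) $\|X_{kj}\|\lesssim\delta^2$ *if $k\in\gamma$, $j\in\beta$ and $k>j$.*

(iv) *For $A\in E_\alpha\mathcal TE_\alpha$, $|\operatorname{tr}(\dot YA)|\lesssim\delta\|A\|$. For $A\in E_\beta\mathcal TE_\alpha$, $|\operatorname{tr}(\dot YA)|\lesssim\delta^{1/2}\|A\|$.*

**Proof.** (i) We have $\|T_J\|_F^2=\operatorname{tr}(XE_J)$ and $\|SE_J\|_F^2=\operatorname{tr}(YE_J)$. This gives the first two pairs of estimates. The last pair follows from
$$\langle x_\mu,\bar y\rangle+\langle\bar x,y_\mu\rangle=N\mu-\langle x_\mu-\bar x,y_\mu-\bar y\rangle\lesssim\delta^2,$$
since both terms on the left are nonnegative.

(ii) Because $S^TSX=\mu I$,
$$\|ST_\beta\|_F^2=\mu\operatorname{tr}E_\beta-\operatorname{tr}(S^TSX_{\alpha\beta})-\operatorname{tr}(S^TSX_{\gamma\beta}).$$
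The second term is $O(\|SE_\alpha\|\|X_{\alpha\beta}\|\|SE_\beta\|)=O(\delta^{5/2})$. By (3.2), the last trace equals $\operatorname{tr}((Y-\bar Y)T_\gamma T_\beta^T)=O(\delta^{5/2})$.

(iii) Let $A=X_{kj}\in\mathcal T$. Since $\operatorname{sym}(AX)\in\mathcal L$, (3.2) gives $\operatorname{tr}(YAX)=\mu\operatorname{tr}A=0$. Also, $AX=A(X-E_\alpha)$. Thus
$$\sigma_k\|A\|_F^2=\operatorname{tr}(\bar YAX)=-\operatorname{tr}\big((Y-\bar Y)A(X-E_\alpha)\big)\lesssim\delta^2\|A\|.$$

(iv) In both cases, $A=ATT^T-A(X-E_\alpha)$. By (3.3), $|\operatorname{tr}(\dot YA)|\lesssim\|SA\|+\delta\|A\|$. Now apply (i). □

The next lemma handles the block on which strict complementarity fails.

**Lemma 3.2** *If $m=|\beta|\ge1$, then $|\operatorname{tr}(\dot YX_{\beta\beta})|\lesssim\delta^{1+p_m}$.*

**Proof.** Let $\beta=\{j_1<\dots<j_m\}$ and $g=\delta^{1/(2m+1)}$. Note that $g\delta+\delta^{5/4}\le2\delta^{1+p_m}$. Apply Lemma 2.6 to $t_i=T_{j_i}$, so that $B_m=T_\beta$. Let $\nu(k)$ be the number of indices $j_i\le k$, and put $\Sigma_0=0$. Define $F=\sum_kF_k$ by its rows:
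$$F_k:=\begin{cases}T_k\Sigma_{\nu(k)}&\text{if }k\in\beta\cup\gamma,\\[2pt]-T_k\Sigma_{\nu(k)}^T&\text{if }k\in\alpha.\end{cases}$$
By Lemmas 2.2 and 2.6(a), $F\in\mathcal T$. Hence $Z:=\operatorname{sym}(FT^T)\in\mathcal L$. We estimate $\operatorname{tr}(\dot YZ)$ and $\operatorname{tr}(\dot Y(Z-X_{\beta\beta}))$ separately.

For $k\in\alpha$ and every $i$, we have $\|B_iT_k^T\|\le\|X_{\beta\alpha}\|\lesssim\delta$. For $k\in\gamma$ and $i\le\nu(k)$, Lemma 3.1(iii) gives $\|B_iT_k^T\|\lesssim\delta^2$. Writing $F_J=E_JF$, we obtain from Lemma 2.6(b)
$$\|F_\alpha\|\lesssim g,\qquad\|F_\beta\|\lesssim\delta^{1/2},\qquad\|F_\gamma\|\lesssim g\delta,\qquad\|F_\beta T_\alpha^T\|\lesssim g\delta^{1/2}. \tag{3.4}$$
Moreover, by Lemma 2.6(c),
$$F_\beta=\sum_{i=1}^m(T_\beta-B_{i-1})\Theta_i=T_\beta\Sigma_m+E_\beta\,O(g\delta^{1/2}). \tag{3.5}$$
Lemma 3.1(i),(ii) and (3.3)–(3.5) now give
$$|\operatorname{tr}(\dot YZ)|\lesssim\|SF\|\lesssim g\delta+\delta^{5/4}. \tag{3.6}$$

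We next show that each block on or below the diagonal contributes $O(g\delta+\delta^{3/2})$ to $\operatorname{tr}(\dot Y(Z-X_{\beta\beta}))$. Consider the block $(k,l)$ with $k\geq l$.

- If $k$ or $l$ belongs to $\gamma$, then $\|Z_{kl}\|\lesssim g\delta+\delta^{3/2}$ by (3.4) and Lemma 3.1(i).
- If $k,l\in\beta$, use $\|Z_{\beta\beta}-X_{\beta\beta}\|\lesssim g\delta$, which follows from (3.5) and Lemma 2.6(d).
- If $k,l\in\alpha$, then $\|Z_{kl}\|\lesssim g$, and Lemma 3.1(iv) supplies a factor $\delta$.
- If $k\in\beta$ and $l\in\alpha$, then $\|Z_{kl}\|\lesssim g\delta^{1/2}$ by (3.4), and Lemma 3.1(iv) supplies a factor $\delta^{1/2}$.
- If $k\in\alpha$ and $l=j_b\in\beta$, then $b\le\nu(k)$, and the choice of sign in $F_k$ gives
$$2Z_{kl}^T=t_b(\Sigma_b-\Sigma_{\nu(k)})T_k^T=-\sum_{i=b+1}^{\nu(k)}t_b\Theta_iT_k^T .$$
By Lemma 2.6(c), each summand has norm at most $\|B_{i-1}\Theta_iT_k^T\|\lesssim g\|B_iT_k^T\|\lesssim g\delta$.

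Combining these estimates with (3.6) proves the lemma. □

We can now prove the main result.

**Theorem 3.3** *Let $K$ be a homogeneous cone in a Euclidean space, and let $\bar z$ have defect $m$. Then $\Pi_K$ is $p_m$-order semismooth at $\bar z$, where $p_m$ is given by (1.2).*

**Proof.** For an adapted realization, let $D=E_\gamma-E_\alpha$, and define $\mathcal D:\mathcal E\to\mathcal E$ by $\iota(\mathcal Dx)=\operatorname{sym}(D\iota(x))$. In $\operatorname{tr}(\dot YD(X-E_\alpha))$, the $(\alpha,\gamma)$ and $(\gamma,\alpha)$ terms cancel. Hence
$$\langle\eta,\mathcal D(x_\mu-\bar x)\rangle=\operatorname{tr}(\dot YX_{\gamma\gamma})-\operatorname{tr}\big(\dot Y(X_{\alpha\alpha}-E_\alpha)\big)+\operatorname{tr}(\dot YX_{\gamma\beta})-\operatorname{tr}(\dot YX_{\alpha\beta}).$$
The first two terms are $O(\delta^2)$ by Lemma 3.1(i),(iv). If $m=0$, the other two are absent. If $m\ge1$, the third is $O(\delta^{3/2})$, and
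$$\operatorname{tr}(\dot YX_{\alpha\beta})=\operatorname{tr}(\dot YT_\beta T^T)-\operatorname{tr}(\dot YX_{\beta\beta})-\operatorname{tr}(\dot YX_{\beta\gamma})=O(\delta^{1+p_m})$$
by (3.3) and Lemmas 3.1 and 3.2. Since $h$ is an arbitrary unit vector, in all cases
$$\|(I-V_\mu(z))\mathcal D(x_\mu(z)-\bar x)\|\lesssim\delta^{1+p_m}.$$

Let $\mu\downarrow0$. By (3.1), $x_\mu\to\Pi_K$ uniformly. The bounded Jacobians $V_\mu$ therefore converge weak-star in $L^\infty$ to the almost everywhere defined Jacobian $V$ of $\Pi_K$. The vector field in the last estimate also converges weak-star, so
$$\|(I-V(z))\mathcal D(x(z)-\bar x)\|\lesssim\delta^{1+p_m}\qquad\text{for almost all }z\text{ with }\|z-\bar z\|<\delta. \tag{3.7}$$

Now take the realization of Proposition 2.4. We may also apply (3.7) to the cone $K^*$, the point $-\bar z$ and the realization $\iota'$. By (2.2), the operator replacing $\mathcal D$ is $-\mathcal D^*$. The Jacobian of $\Pi_{K^*}$ at $-z$ is $I-V(z)$. Thus, almost everywhere in the same ball,
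$$\|V(z)\mathcal D^*(y(z)-\bar y)\|\lesssim\delta^{1+p_m}. \tag{3.8}$$

Finally, (3.2) gives $\langle\mathcal Dx_\mu,y_\mu\rangle=\mu\operatorname{tr}D$. Hence $\langle\mathcal Dx(z),y(z)\rangle=0$ for all $z$, and differentiation gives $V\mathcal D^*y(z)=(I-V)\mathcal Dx(z)$. Since $\mathcal D\bar x=-\bar x$ and $\mathcal D^*\bar y=\bar y$, formula (2.4) becomes
$$\nabla\varphi(z)=(I-V)\mathcal D(x(z)-\bar x)-V\mathcal D^*(y(z)-\bar y).$$
By (3.7) and (3.8), $L(\delta)\lesssim\delta^{1+p_m}$. Lemma 2.5 completes the proof. □

**Corollary 3.4** *The projection onto a homogeneous cone of rank $r$ is $\frac1{2r}$-order semismooth everywhere. It is strongly semismooth wherever strict complementarity holds.*

**Proof.** We have $p_0=1$, and $p_m\ge1/(2r)$ for $m\le r-1$. If $m=r$, then $\bar z=0$ and $\varphi\equiv0$. □

## 4 Sharpness of the Exponents

The proof in Section 3 has two sources of error, of sizes $\delta^{5/4}$ and $\delta^{1+1/(2m+1)}$. We show that both are attained.

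Consider a partially ordered set with $r$ elements in which every interval $\{k:a\preceq k\preceq b\}$ is totally ordered. Let $\mathcal E$ be the space of symmetric $r\times r$ matrices vanishing at incomparable pairs, with the trace inner product. Let $P:\mathbb S^r\to\mathcal E$ set the entries at incomparable pairs to zero. For a maximal element $k$, let $x^{[k]}$ be the principal submatrix of $x$ indexed by $\{a:a\preceq k\}$. Define
$$K:=\{x\in\mathcal E:\ x^{[k]}\text{ is positive semidefinite for every maximal }k\}. \tag{4.1}$$

This cone is homogeneous of rank $r$. Indeed, consider the matrices $\bigoplus_kU^{[k]}$, where $U_{ab}=0$ unless $b\preceq a$. They satisfy (T1) and (T2) for any linear extension of the order, with $E_a$ projecting onto all copies of coordinate $a$. They satisfy (T3) because two incomparable elements with a common upper bound have no common lower bound. In this realization, diagonal zero-one matrices $\bar x$ and $\bar y$ with disjoint supports $\alpha$ and $\gamma$ satisfy (2.3).

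Call $v\in\mathbb R^r$ a *column vector of the order* if its support has a lower bound, and call $w$ a *row vector of the order* if its support has an upper bound. The interval condition gives
$$P(vv^T)\in K,\qquad P(ww^T)\in K^*,\qquad\langle P(vv^T),P(ww^T)\rangle=(v^Tw)^2. \tag{4.2}$$

**Theorem 4.1** *For every $m\ge1$, there are a homogeneous cone $K$, a point $\bar z$ of defect $m$, and $c_0>0$ such that $L(\delta)\ge c_0\delta^{1+p_m}$ for all small $\delta$. In particular, $\Pi_K$ is not $p$-order semismooth at $\bar z$ for any $p>p_m$. The rank can be taken to be $5$ for $m=1$ and $2m+4$ for $m\ge2$.*

**Proof.** In both constructions, $u>0$ is a small parameter.

*The case $m=1$.* Order $\{1,\dots,5\}$ by $1\prec3\prec4$, $2\prec4$ and $1\prec5$. Take
$$\bar x=\operatorname{diag}(0,0,0,1,1),\qquad\bar y=\operatorname{diag}(1,1,0,0,0),$$
so that $\beta=\{3\}$. For $c\in[1/2,1]$, put
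$$s=\sqrt{1-c^4},\qquad\kappa=\sqrt{1-u^2s^2/c^2},\qquad\kappa'=\sqrt{1-u^2/c^2}.$$
Consider the following column and row vectors of the order:
$$\begin{aligned}v_1&=(u^4,\,0,\,u^2c^2,\,us^2/c,\,1)^T,& w_1&=(u/c,\,1,\,-u^3c,\,-u^4,\,0)^T,\\ v_2&=\kappa\,(0,\,u^4,\,0,\,1,\,0)^T,& w_2&=\kappa'(1,\,0,\,0,\,0,\,-u^4)^T,\\ v_3&=(0,\,0,\,u^2s,\,-ucs,\,0)^T.\end{aligned}$$
All products $v_i^Tw_j$ vanish. By (4.2), $x=\sum_iP(v_iv_i^T)$ and $y=\sum_jP(w_jw_j^T)$ are complementary. Their entries at comparable pairs are as follows.

| entry | 11 | 22 | 33 | 44 | 55 | 13 | 14 | 15 | 24 | 34 |
|---|---|---|---|---|---|---|---|---|---|---|
| $x$ | $u^8$ | $u^8\kappa^2$ | $u^4$ | $1$ | $1$ | $u^6c^2$ | $u^5s^2/c$ | $u^4$ | $u^4\kappa^2$ | $0$ |
| $y$ | $1$ | $1$ | $u^6c^2$ | $u^8$ | $u^8\kappa'^2$ | $-u^4$ | $-u^5/c$ | $-u^4\kappa'^2$ | $-u^4$ | $u^7c$ |

Thus the points $z_c:=x-y$ satisfy $\|z_c-\bar z\|=O(u^4)$ and $\|z_1-z_{1/2}\|=O(u^5)$. On the other hand,
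$$\varphi(z_c)=x_{11}+x_{22}-y_{44}-y_{55}=u^8(\kappa^2-\kappa'^2)=u^{10}c^2.$$
Hence $L(Cu^4)\gtrsim u^5$ for some constant $C$, as required.

*The case $m\ge2$.* Take the $2m+4$ elements $j_0,\dots,j_m,k_0,\dots,k_m,a,b$, with the order generated by
$$j_0\prec j_1\prec\dots\prec j_m,\qquad j_i\prec k_i\ \ (0\le i\le m),\qquad a\prec k_i\ \ (1\le i\le m),\qquad a\prec b.$$
Let $\bar x$ and $\bar y$ be the diagonal zero-one matrices supported on $\alpha=\{k_0,\dots,k_m,b\}$ and $\gamma=\{j_0,a\}$. Then $\beta=\{j_1,\dots,j_m\}$.

Put $\delta=u^{2m+1}$ and $s_i=\sqrt{1-u^{2i}}$. Denoting coordinate vectors by $e_k$, define
$$v=\sum_{i=0}^m(\delta u^{-i}e_{j_i}+u^ie_{k_i}),\qquad v'=\delta e_a+e_b+\sum_{i=1}^ms_ie_{k_i},\qquad x=P(vv^T+v'v'^T).$$
Then $x\in K$. Its diagonal entries in $\alpha$ equal $1$, its $(j_i,j_l)$ entries are at most $\delta^2u^{-2m}=\delta u$, and its remaining entries are at most $\delta$. Hence $\|x-\bar x\|=O(\delta)$.

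Set $f_i=u^ie_{j_i}/\delta$, and let
$$n_i=f_i-f_{i-1}\ \ (i\ge1),\qquad w_i=e_{k_i}-u^if_i-\frac{s_i}{\delta}e_a\ \ (i\ge0),\qquad w_*=e_a-\delta e_b.$$
These are row vectors of the order, and all are orthogonal to $v$ and $v'$. Therefore $y=P(\delta^2w_0w_0^T+w_*w_*^T)$ belongs to the cone $\mathcal N:=K^*\cap x^\perp$. Also, $\|y-\bar y\|=O(\delta)$.

For $i\geq1$, the supports of $w_i$ and $n_i$ have the common upper bound $k_i$. By polarization,
$$\eta:=P\Big(w_0w_0^T-\sum_{i=1}^m\big[2u^{-i}\operatorname{sym}(w_in_i^T)+n_in_i^T\big]\Big)\in\mathcal N-\mathcal N.$$
The terms involving $e_a$ disappear, since $a$ is incomparable with every $j_i$. Using $2\operatorname{sym}(f_in_i^T)-n_in_i^T=f_if_i^T-f_{i-1}f_{i-1}^T$, we obtain
$$\eta=e_{k_0}e_{k_0}^T-2\operatorname{sym}(e_{k_0}f_0^T)-2\sum_{i=1}^mu^{-i}\operatorname{sym}(e_{k_i}n_i^T)+f_mf_m^T.$$
Consequently, $\langle\bar x,\eta\rangle=1$ and $\|\eta\|\lesssim1/(\delta u)$.

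Write $\eta=\eta'-\eta''$ with $\eta',\eta''\in\mathcal N$. For sufficiently small $\tau>0$, the complementary pairs $(x,y+\tau\eta')$ and $(x,y+\tau\eta'')$ lie within $O(\delta)$ of $(\bar x,\bar y)$. The corresponding points $z$ are at distance $\tau\|\eta\|$, and their values of $\varphi$ differ by $\tau$. Hence $L(C\delta)\gtrsim\delta u=\delta^{1+1/(2m+1)}$. □

**Corollary 4.2** *Let $p(r)$ be the supremum of the orders $p$ for which the projection onto every homogeneous cone of rank $r$ is everywhere $p$-order semismooth. For $r\ge6$,*
$$\frac1{2r}\le p(r)\le\frac1{r-4}.$$

**Proof.** The lower bound is Corollary 3.4. The second construction above is valid for every $m\ge1$ and gives order at most $1/(2m+1)$ in rank $2m+4$. For rank $2m+5$, add an isolated element to the ordered set and give it zero entries. □

## 5 Semismooth Newton Methods

We apply these results to NHCP (1.1). As in the symmetric case [9], its KKT conditions are equivalent to $H(w)=0$, where $w=(x,\varrho,y)$ and
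$$H(w):=\begin{pmatrix}\nabla f(x)-\mathcal A^*\varrho-y\\ \mathcal Ax-q\\ x-\Pi_K(x-y)\end{pmatrix}.$$
The semismooth Newton method [12, 13] is
$$w^{k+1}=w^k-W_k^{-1}H(w^k),\qquad W_k\in\partial_BH(w^k). \tag{5.1}$$
The elements of $\partial_BH(w)$ are the operators
$$W=\begin{pmatrix}\nabla^2f(x)&-\mathcal A^*&-I\\ \mathcal A&0&0\\ I-V&0&V\end{pmatrix},\qquad V\in\partial_B\Pi_K(x-y).$$

**Theorem 5.1** *Let $w^*=(x^*,\varrho^*,y^*)$ be a KKT point of (1.1), and let $m$ be the defect of $x^*-y^*$. Suppose that $\nabla^2f$ is Lipschitz near $x^*$ and that every element of $\partial_BH(w^*)$ is nonsingular. Then, for all starting points sufficiently close to $w^*$, method (5.1) is well defined, converges to $w^*$, and satisfies*
$$\|w^{k+1}-w^*\|\le C\|w^k-w^*\|^{1+p_m} \tag{5.2}$$
*with $C$ independent of the starting point. In particular, the Q-order is at least $1+1/(2r)$, and convergence is Q-quadratic under strict complementarity.*

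**Proof.** The map $\partial_BH$ is locally bounded and has a closed graph. Hence all $W\in\partial_BH(w)$, for $w$ near $w^*$, have uniformly bounded inverses. Theorem 3.3 and the assumption on $f$ give
$$\|H(w)-H(w^*)-W(w-w^*)\|=O(\|w-w^*\|^{1+p_m}).$$
Multiplying by $W^{-1}$ proves (5.2) in a neighborhood of $w^*$, and convergence follows by induction. Using Corollary 3.4 in the same argument proves the last statement. □

The exponent in the one-step estimate (5.2) cannot be increased, even for strongly convex quadratic objectives.

**Theorem 5.2** *For every $m\ge1$, there are a problem (1.1) with strongly convex quadratic $f$, a KKT point $w^*$ of defect $m$ satisfying the assumptions of Theorem 5.1, and $c_1>0$ with the following property. Every neighborhood of $w^*$ contains a point $w^0\ne w^*$ at which $H$ is differentiable and the Newton step with $W_0=\nabla H(w^0)$ satisfies*
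$$\|w^1-w^*\|\ge c_1\|w^0-w^*\|^{1+p_m}.$$

**Proof.** Take $K$ and $\bar z$ from Theorem 4.1. Let $f(x)=\frac12\|x-\bar z\|^2$, with no equality constraints, so that $w^*=(\bar x,\bar y)$. The equations $\xi-\eta=0$ and $(I-V)\xi+V\eta=0$ imply $\xi=\eta=0$. Thus every $W$ is nonsingular.

By Theorem 4.1, for each small $\delta$ there is $z\in D_{\Pi_K}$ with $\|z-\bar z\|<\delta$ and $\|\nabla\varphi(z)\|\ge\frac12c_0\delta^{1+p_m}$. By (2.4), $z\neq\bar z$. Start from $w^0=(x(z),y(z))$, for which $\|w^0-w^*\|\lesssim\delta$, and let $V$ be the Jacobian of $\Pi_K$ at $z$. The Newton equations give
$$x^1-y^1=\bar z,\qquad x^1=x(z)+V(\bar z-z)=V\bar z.$$
Hence $\|x^1-\bar x\|=\|\nabla\varphi(z)\|$ by (2.4), which proves the claim. □

Our bounds are exact in terms of the defect. In terms of the rank alone, Corollary 4.2 leaves a factor of about two, and we do not know the exact value of $p(r)$. We also do not know whether a bound of the form $c/N$ holds for cones of $N\times N$ positive semidefinite matrices with an arbitrary chordal sparsity pattern. Lemma 2.2 is not available for those cones, so a different argument would be needed.

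## References

[1] Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. 117, 5-19 (2009)

[2] Chen, R., Ma, J., Sun, D.: On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977 (2025)

[3] Chua, C.B.: Relating homogeneous cones and positive definite cones via T-algebras. SIAM J. Optim. 14, 500-506 (2003)

[4] Chua, C.B., Li, Z.: A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. SIAM J. Optim. 23, 745-769 (2013)

[5] Gouveia, J., Ito, M., Lourenço, B.F.: Faces of homogeneous cones and applications to homogeneous chordality. arXiv:2501.09581 (2025)

[6] Graczyk, P., Ishi, H.: Riesz measures and Wishart laws associated to quadratic maps. J. Math. Soc. Japan 66, 317-348 (2014)

[7] Ishi, H.: Positive Riesz distributions on homogeneous cones. J. Math. Soc. Japan 52, 161-186 (2000)

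[8] Ishi, H.: Matrix realization of a homogeneous cone. In: Geometric Science of Information, Lecture Notes in Comput. Sci. 9389, 248-256. Springer, Cham, 2015

[9] Kong, L., Tunçel, L., Xiu, N.: Clarke generalized Jacobian of the projection onto symmetric cones and its applications. Research Report CORR 2008-04, University of Waterloo, 2008 (revised 2009)

[10] Kong, L., Tunçel, L., Xiu, N.: Homogeneous cone complementarity problems and $P$ properties. arXiv:0904.1827 (2009)

[11] Meng, F., Sun, D., Zhao, G.: Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization. Math. Program. 104, 561-581 (2005)

[12] Qi, L.: Convergence analysis of some algorithms for solving nonsmooth equations. Math. Oper. Res. 18, 227-244 (1993)

[13] Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. 58, 353-367 (1993)

[14] Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. 33, 421-445 (2008)

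[15] Tunçel, L., Vandenberghe, L.: Linear optimization over homogeneous matrix cones. Acta Numer. 32, 675-747 (2023)

[16] Vinberg, E.B.: The theory of convex homogeneous cones. Trans. Moscow Math. Soc. 12, 340-403 (1963)
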